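\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Eigenspace Bound for\\ Randomized Kernel Multi-view Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel multi-view discriminant analysis (KMvDA) obtains its projections from a generalized eigenvalue problem. Li, Gui and Li bounded the rotation of the eigenspace when the Gaussian kernel is replaced by random Fourier features. Their proof relies on Sun's $\sin\Theta$ theorem for definite pairs and on the matrix Bernstein inequality. We first observe that their definiteness hypothesis is never satisfied, so the literal statement follows from a rank count. We then prove their bound, with its constants, by a short argument that does not use this degeneracy and invokes neither of the two theorems. The argument gives a sharper inequality and also covers the regularized problem, where definiteness always holds. Apart from elementary linear algebra and probability, it uses only the Golden--Thompson inequality.
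\end{abstract}

\section{Introduction}

When objects are recorded in several views, such as photographs and sketches of faces, one looks for a common space in which the views can be compared. Multi-view discriminant analysis~\cite{Kan} finds one by Fisher's criterion. Li, Gui and Li~\cite{LGL} kernelized the method and approximated the kernel by random Fourier features~\cite{RR}, as Lopez-Paz et al.~\cite{LP} had done for principal component and canonical correlation analysis. Their main result~\cite[Theorem 2]{LGL} bounds the angle between the exact and approximate eigenspaces in terms of an eigengap and two Crawford numbers.

The proof in~\cite{LGL}, the only one we know of, has three parts. It computes the spectra of two block matrices, controls the kernel error with the matrix Bernstein inequality, and then quotes Sun's extension~\cite{Sun} of the Davis--Kahan theorem~\cite{DK}. All of the eigenspace analysis lies in this last citation.

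\medskip
\noindent\textbf{Our contributions.}\ \ We show that the two scatter matrices of KMvDA always share a null vector, so that \cite[Theorem 2]{LGL} holds vacuously. Since this says nothing about stability, we also prove the bound directly for every regularization parameter $\epsilon\ge0$. The case $\epsilon=0$ is the original theorem, and for $\epsilon>0$ the definiteness hypothesis is automatic. The key step is to write each eigenvalue as the tangent of an angle. The eigengap then comes out of one triangle inequality and the formula for $\sin(b-a)$. The resulting deterministic estimate has a factor of two to spare, so a crude bound on the kernel error finishes the proof.

\medskip
\noindent\textbf{Roadmap.}\ \ Section 2 fixes notation and proves the deterministic estimate. Section 3 recalls KMvDA and gives the rank count. Section 4 bounds the kernel error, proves the theorem, and compares the argument with earlier work. Section 5 concludes.

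\section{Preliminaries}

\subsection{Problem setting and notations}

As in~\cite{LGL}, there are $n$ fixed labeled examples in $v$ views, with $N=n/v$ in each view. We write $\|\cdot\|$ for the Euclidean and operator norms, $M^*$ for the conjugate transpose, $\R(M)$ for the column space, and $[M,M']$ for a block row. The symbol $\preceq$ denotes the positive semi-definite (PSD) order.

\subsection{Eigenspace comparison}

The \emph{Crawford number} of a pair of Hermitian $n\times n$ matrices is
\[
\C(A,B)=\min_{\|x\|=1}|x^*(A+\mathrm iB)x|,
\]
and the pair is \emph{definite} if this number is positive. Let $\lambda(A,B)$ be the set of eigenvalues of $Ax=\lambda Bx$, with $\infty$ allowed. A \emph{decomposition} of the pair is a matrix $Z=[Z_1,Z_2]$, where $Z_1$ has $l$ orthonormal columns and $Z_2$ has $n-l$ orthonormal columns, such that
\begin{equation}\label{decomp}
Z^*AZ=\diag(A_1,A_2),\qquad Z^*BZ=\diag(B_1,B_2).
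\end{equation}
Hats mark the same objects for a second pair, with the same $l$. The canonical angles $\Theta$ between $\R(Z_1)$ and $\R(\hat Z_1)$ satisfy $\sin^2\Theta=Z_1^*(I-\hat Z_1\hat Z_1^*)Z_1$. Thus $\|\sin\Theta\|$ is the largest distance from a unit vector of $\R(Z_1)$ to $\R(\hat Z_1)$.

Eigenvalues are compared in the \emph{chordal distance}
\[
\rho(\lambda,\mu)=\frac{|\lambda-\mu|}{\sqrt{1+\lambda^2}\sqrt{1+\mu^2}},
\qquad\text{that is,}\qquad
\rho(\tan\phi,\tan\psi)=|\sin(\phi-\psi)|.
\]
The separation condition of~\cite{LGL} asks for a real $\gamma$ and for $\alpha\ge0$, $\delta>0$ with $\alpha+\delta\le1$, such that
\begin{equation}\label{sep}
\rho(\gamma,\lambda)\le\alpha\quad\forall\lambda\in\lambda(A_1,B_1),\qquad
\rho(\gamma,\hat\lambda)\ge\alpha+\delta\quad\forall\hat\lambda\in\lambda(\hat A_2,\hat B_2).
\end{equation}
Throughout, we put
\[
a=\arcsin\alpha,\qquad b=\arcsin(\alpha+\delta),\qquad g=\sin(b-a)>0 .
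\]
The following lemma is a variant of Sun's theorem for PSD pairs.

\begin{lemma}\label{angle}
Let $(A,B)$ and $(\hat A,\hat B)$ be pairs of PSD matrices with Crawford numbers $\C,\hat\C>0$ and decompositions satisfying \eqref{sep}. Put $\Delta=[\hat A-A,\ \hat B-B]$. Then $\C\le\|A+B\|$ and
\[
\|\sin\Theta\|\le\frac{\|\Delta\|}{g\,\hat\C}\sqrt{\frac{\|A+B\|}{\C}}.
\]
\end{lemma}

\begin{proof}
\textbf{Bases.}\ \ Since $|x^*(A+\mathrm iB)x|\le x^*(A+B)x$, we have $A+B\succeq\C I$. This gives the first claim. It also shows that $A_1+B_1$ and $A_2+B_2$ are positive definite. Hence $Z$ is invertible, and one congruence diagonalizes both $A_1$ and $B_1$. The same reasoning applies to $\hat Z$ and $(\hat A_2,\hat B_2)$. After rescaling columns, we obtain bases $X$ of $\R(Z_1)$ and $Y$ of $\R(\hat Z_2)$ with
\[
X^*AX=\sin\Phi,\quad X^*BX=\cos\Phi,\qquad Y^*\hat AY=\sin\Psi,\quad Y^*\hat BY=\cos\Psi,
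\]
where $\Phi=\diag(\phi_k)$ and $\Psi=\diag(\psi_j)$ have entries in $[0,\pi/2]$. The eigenvalues in \eqref{sep} are $\tan\phi_k$ and $\tan\psi_j$. The matrix $X^*(A+\mathrm iB)X$ is unitary and $X^*(A+B)X\succeq I$, so for every vector $u$,
\begin{equation}\label{basis}
\C\|Xu\|^2\le\|u\|^2\le\|A+B\|\,\|Xu\|^2 .
\end{equation}
In particular $\|X\|^2\le1/\C$, and likewise $\|Y\|^2\le1/\hat\C$.

Expand $X=\hat Z_1Q+YP$. The distance from $Xu$ to $\R(\hat Z_1)$ is at most $\|YPu\|$, so \eqref{basis} gives
\begin{equation}\label{dist}
\|\sin\Theta\|\le\|Y\|\,\|P\|\,\|A+B\|^{1/2}.
\end{equation}
To bound $\|P\|$, we estimate the norm of
\[
T=(\sin\Psi)P\cos\Phi-(\cos\Psi)P\sin\Phi
\]
from both sides.

\smallskip
\noindent\textbf{Upper bound.}\ \ We have $AX\cos\Phi=BX\sin\Phi$. Indeed, $[X,Z_2]$ is invertible, $X^*$ maps both sides to $\sin\Phi\cos\Phi$, and $Z_2^*$ maps both to zero. By \eqref{decomp} we also have $Y^*\hat AX=(\sin\Psi)P$ and $Y^*\hat BX=(\cos\Psi)P$. Therefore
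\[
T=Y^*(\hat AX\cos\Phi-\hat BX\sin\Phi)
=Y^*\Delta\,\diag(X,X)\begin{pmatrix}\cos\Phi\\-\sin\Phi\end{pmatrix}.
\]
The last factor has orthonormal columns, so $\|T\|\le\|Y\|\,\|\Delta\|\,\|X\|$.

\smallskip
\noindent\textbf{Lower bound.}\ \ Entrywise, $T_{jk}=\sin(\psi_j-\phi_k)P_{jk}$. We may therefore subtract $\arctan\gamma$ from all the angles in the definition of $T$ without changing $T$. For the shifted angles, \eqref{sep} says that $|\sin\phi_k|\le\sin a$ and $|\sin\psi_j|\ge\sin b$. Hence $|\cos\phi_k|\ge\cos a$ and $|\cos\psi_j|\le\cos b$, and the triangle inequality gives
\[
\|T\|\ge(\sin b\cos a-\cos b\sin a)\|P\|=g\|P\|.
\]
Thus $\|P\|\le\|Y\|\,\|\Delta\|\,\|X\|/g$. Substituting this and the bounds on $\|X\|$ and $\|Y\|$ into \eqref{dist} proves the lemma.
\end{proof}

\section{Kernel Multi-view Discriminant Analysis}

\textbf{Formulation.}\ \ Let $K_j$ be the $N\times N$ Gram matrix of view $j$ for the Gaussian kernel $\exp(-\|x-y\|^2/2\sigma^2)$, and let $K=\diag(K_1,\dots,K_v)$. Let $e^i\in\mathbb R^n$ be the indicator of the $n_i$ examples of class $i$ across all views, and let $\mathbf 1=\sum_ie^i$. Put
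\[
\Pi=\sum_i\frac{e^i(e^i)^T}{n_i},\qquad J=\frac{\mathbf 1\mathbf 1^T}{n},\qquad H^D=\Pi-J,\qquad H^S=I-\Pi .
\]
These are the matrices $H^D$ and $H^S$ that are written out block by block in~\cite[Section 3.1]{LGL}. KMvDA solves $Dz=\lambda Sz$, where
\[
D=KH^DK,\qquad S=KH^SK .
\]

\noindent\textbf{Structure.}\ \ The matrices $J$ and $\Pi$ are orthogonal projections with $\R(J)\subseteq\R(\Pi)$. So $H^D$ and $H^S$ are orthogonal projections with sum $I-J$. Consequently $D$ and $S$ are PSD, and
\begin{equation}\label{proj}
D+S=K(I-J)K,\qquad \big\|[H^D,H^S]\big\|^2=\|I-J\|\le1 .
\end{equation}

\begin{prop}\label{zero}
For every real symmetric $K$, we have $\C(D,S)=0$.
\end{prop}

\begin{proof}
Since $I-J$ is singular, $D+S$ has a unit null vector $x$. The numbers $x^*Dx$ and $x^*Sx$ are non-negative and sum to zero, so both vanish.
\end{proof}

Theorem 2 of~\cite{LGL} assumes $\C(D,S)>0$, so Proposition~\ref{zero} already proves it as literally stated. No proof below uses this proposition.

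\section{KMvDA with Randomized Kernels}

\subsection{Random Fourier features}

For a view with examples $x_1,\dots,x_N$, a random feature vector~\cite{RR} is
\[
F=\big(\sqrt2\cos(w^Tx_k+\tau)\big)_{k=1}^N,
\]
where $w\sim\mathcal N(0,\sigma^{-2}I)$ and $\tau$ is independent of $w$ and uniform on $[0,2\pi]$. In view $j$ it satisfies $\E FF^T=K_j$ and $\|F\|^2\le2N$. Let $\hat K_j=\frac1m\sum_{i=1}^mF_iF_i^T$ be the average over $m$ independent copies. The views are sampled independently, as is implicit in the confidence level $(1-\eta)^{1/v}$ that~\cite{LGL} assigns to each view. Define $\hat K$, $\hat D$ and $\hat S$ from the $\hat K_j$ as in Section 3, and put
\[
\kappa=\|K\|=\max_j\|K_j\|,\qquad\hat\kappa=\|\hat K\|=\max_j\|\hat K_j\| .
\]

Fix $0<\eta<1$. In our notation, the error level of~\cite[Theorem 2]{LGL} is
\[
\xi_\eta=\frac{2NL+\sqrt{4N^2(L+\log v)^2+18mN\kappa L}}{3m},
\qquad L=\log\frac{2N}{1-(1-\eta)^{1/v}} .
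\]
We need only two immediate consequences of this formula:
\begin{equation}\label{xi}
\xi_\eta\ge\frac{4NL}{3m},\qquad\xi_\eta^2\ge\frac{2N\kappa L}{m}.
\end{equation}

\subsection{Analysis of randomized KMvDA}

\subsubsection{A general perturbation bound}

We control the kernel error by the exponential moment method of Ahlswede and Winter~\cite{AW}, following the presentation of Gross~\cite{Gross}. It uses the Golden--Thompson inequality~\cite{Golden,Thompson}, which states that $\tr e^{U+V}\le\tr(e^Ue^V)$ for Hermitian matrices $U$ and $V$.

\begin{lemma}\label{kernel}
With probability at least $1-\eta$, we have $\|\hat K-K\|\le2\xi_\eta$.
\end{lemma}

\begin{proof}
Fix a view $j$, and put $s=L/(m\xi_\eta)$ and $W_i=s(F_iF_i^T-K_j)$. Both $F_iF_i^T$ and its mean $K_j$ lie between $0$ and $2NI$. So by \eqref{xi},
\[
\|W_i\|\le2Ns\le\frac32,\qquad
\E W_i^2=s^2\big(\E[\|F_i\|^2F_iF_i^T]-K_j^2\big)\preceq2N\kappa s^2I\preceq\frac LmI .
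\]
For $|t|\le3/2$ we have $e^t\le1+t+\frac{t^2}{2}\sum_{r\ge0}(|t|/3)^r\le1+t+t^2$. As $\E W_i=0$, it follows that $\E e^{W_i}\preceq(1+L/m)I\preceq e^{L/m}I$. Let $M_k=W_1+\dots+W_k$, with $M_0=0$. By Golden--Thompson and independence,
\[
\E\tr e^{M_k}\le\tr\big(\E e^{M_{k-1}}\,\E e^{W_k}\big)\le e^{L/m}\,\E\tr e^{M_{k-1}} .
\]
Hence $\E\tr e^{M_m}\le Ne^L$, and the same argument applies to $-M_m$.

Now $M_m=(L/\xi_\eta)(\hat K_j-K_j)$, so $\|\hat K_j-K_j\|>2\xi_\eta$ forces $\tr e^{M_m}+\tr e^{-M_m}>e^{2L}$. By Markov's inequality, this has probability at most $2Ne^{-L}=1-(1-\eta)^{1/v}$. The lemma follows because the $v$ diagonal blocks of $\hat K-K$ are independent.
\end{proof}

We can now prove the main result. For $\epsilon=0$, the rightmost bound in \eqref{main} is exactly that of~\cite[Theorem 2]{LGL}.

\begin{thm}\label{mainthm}
With probability at least $1-\eta$, the following holds for all $\epsilon\ge0$. Whenever $(A,B)=(D,S+\epsilon I)$ and $(\hat A,\hat B)=(\hat D,\hat S+\epsilon I)$ have Crawford numbers $\C,\hat\C>0$ and decompositions satisfying \eqref{sep},
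\begin{equation}\label{main}
\|\sin\Theta\|
\le\frac{2\xi_\eta(\kappa+\hat\kappa)}{g\,\hat\C}\sqrt{\frac{\kappa^2+\epsilon}{\C}}
\le\frac{p(\alpha,\delta,\gamma)\,(\kappa^2+\epsilon)\,\xi_\eta}{\C\,\hat\C}\cdot\frac{\kappa+\hat\kappa}{\delta}.
\end{equation}
Here
\[
p(\alpha,\delta,\gamma)=q(\gamma)\,\frac{(\alpha+\delta)\sqrt{1-\alpha^2}+\alpha\sqrt{1-(\alpha+\delta)^2}}{2\alpha+\delta},
\]
with $q(0)=2$ and $q(\gamma)=2\sqrt2$ for $\gamma\ne0$.
\end{thm}

\begin{proof}
Work on the event of Lemma~\ref{kernel}. With $H=[H^D,H^S]$,
\[
\Delta=[\hat D-D,\ \hat S-S]=(\hat K-K)H\diag(K,K)+\hat KH\diag(\hat K-K,\hat K-K).
\]
So \eqref{proj} gives $\|\Delta\|\le2\xi_\eta(\kappa+\hat\kappa)$ and $\|A+B\|\le\kappa^2+\epsilon$. Lemma~\ref{angle} now yields the first inequality. It also yields $(\kappa^2+\epsilon)/\C\ge1$, so removing the square root can only increase the bound. Finally, $\sin(b+a)\sin(b-a)=\sin^2b-\sin^2a=\delta(2\alpha+\delta)$, and therefore
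\[
\frac{p(\alpha,\delta,\gamma)}{\delta}=\frac{q(\gamma)\sin(b+a)}{\delta(2\alpha+\delta)}=\frac{q(\gamma)}{g}\ge\frac2g .\qedhere
\]
\end{proof}

The proof also has content at $\epsilon=0$ once the common null vector is removed. Let $V$ have orthonormal columns, and replace each of $D,S,\hat D,\hat S$ by its compression $V^*(\cdot)V$. This increases neither $\|\Delta\|$ nor $\|A+B\|$, so Theorem~\ref{mainthm} holds for the compressed pairs. If $K$ is invertible and $\R(V)$ is a complement of the line through $K^{-1}\mathbf 1$, then by \eqref{proj} both compressed pairs are definite when $\hat K$ is close enough to $K$.

\subsubsection{Perturbation of the regularized problem}

For $\epsilon>0$ and the leading eigenspaces, only an eigengap has to be assumed.

\begin{cor}\label{reg}
Let $\epsilon>0$. Let $\lambda_1\ge\dots\ge\lambda_n$ and $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $(D,S+\epsilon I)$ and $(\hat D,\hat S+\epsilon I)$. With probability at least $1-\eta$, whenever $\lambda_l>\hat\lambda_{l+1}$, the leading $l$-dimensional eigenspaces satisfy
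\[
\|\sin\Theta\|\le\frac{2\xi_\eta(\kappa+\hat\kappa)\sqrt{\kappa^2+\epsilon}}{\epsilon^{3/2}\,\rho(\lambda_l,\hat\lambda_{l+1})}.
\]
\end{cor}

\begin{proof}
Both Crawford numbers are at least $\epsilon$, and all eigenvalues are finite and non-negative. Condition \eqref{sep} holds with $\gamma=\lambda_1$, $a=\arctan\lambda_1-\arctan\lambda_l$ and $b=\arctan\lambda_1-\arctan\hat\lambda_{l+1}$. Then $g=\rho(\lambda_l,\hat\lambda_{l+1})$, and the first inequality in \eqref{main} applies.
\end{proof}

A different bound for the regularized problem, in terms of $\lambda_l-\hat\lambda_{l+1}$, is stated in~\cite[Theorem 3]{LGL}. We neither use nor reprove it.

\subsubsection{Comparison to earlier arguments}

Each of the three parts of the original proof has been replaced. The individual tools are classical, and we indicate their sources.
\begin{itemize}
\item \emph{Scatter matrices.} Recognizing $H^D$ and $H^S$ as projections replaces the blockwise spectral computation of~\cite[Lemma 1]{LGL} and removes its assumption of equal class sizes. Singular scatter matrices are familiar in kernel discriminant analysis~\cite{Mika}. Proposition~\ref{zero} records the consequence for the theorem at hand.

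\item \emph{Eigenspaces.} Lemma~\ref{angle} replaces the appeal to~\cite[Theorem 2.1]{Sun}, which is the closest earlier result. Treating the eigenvalues of a definite pair as angles follows Stewart~\cite{Stewart}, and bounds of the type $\|X\|^2\le1/\C$ appear in Elsner and Sun~\cite{ES}. Estimating a Sylvester equation by the triangle inequality is the method of Davis and Kahan~\cite{DK}; see Li~\cite{Li94,Li03} for versions for matrix pencils. Two features keep our argument short. First, $T$ depends only on differences of angles, so the pairs are never rotated and all $\gamma$ are treated alike. Second, positivity gives the right half of \eqref{basis} at once, which also improves $\C^{-1}$ to $\C^{-1/2}$.

\item \emph{Kernel error.} Lemma~\ref{kernel} takes an exponential moment at one explicit parameter, with no optimization and no tail bound to invert. Its variance computation is that of~\cite{LP}. The proof of~\cite[Lemma 2]{LGL} uses $\|F\|^2\le N$ at this point, although $\|F\|^2$ can be as large as $2N$. Our proof uses the correct bound and still recovers the stated constants.
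\end{itemize}

\section{Concluding Remarks}

The eigenspace bound for randomized KMvDA follows from a trigonometric identity and an exponential moment. The definiteness hypothesis in its original statement cannot be met, but the same proof applies to the regularized and compressed problems, where it can. The only properties of Fourier features that we used are independence, unbiasedness and $\|F\|^2\le2N$, so the result holds for any feature map with these properties.

\end{document}
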